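# Tight Rate-Distortion Generalization Bounds for Sliced Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained in or near a random $d$-dimensional subspace of weight space, called a *slice*, obey information-theoretic generalization bounds made of a rate term and a distortion term. We determine how both terms depend on the architecture, for ReLU networks of depth $L$ and width $m\gtrsim L$ under Lipschitz losses of the normalized output. Both are governed by $\Lambda=\min\{L,\sqrt{dL/m}\}$. The worst-case generalization error of training in the slice is $\tilde\Theta(\sqrt{d(1+\Lambda)/n})$. Hence parameter counting is correct only up to $d\approx m/L$, beyond which the effective number of parameters grows like $d^{3/2}\sqrt{L/m}$ until it reaches $dL$. For large $\Lambda$, the cost of leaving the slice is $\exp(\tilde\Theta(\Lambda))$ per unit of distance, so an exponentially thin neighborhood of the slice can overfit when the slice itself cannot. The upper bound holds for every algorithm and requires no estimate of mutual information. The lower bounds come from chaotic networks, which we show every typical slice with large $\Lambda$ contains.

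## 1. Introduction

A neural network with $D$ weights can often be trained inside a random subspace of dimension $d\ll D$ (Li et al., 2018). It is tempting to conclude that it then generalizes like a model with $d$ parameters, whatever its architecture. This paper determines when that conclusion holds for deep ReLU networks, and what replaces it otherwise.

Let $S_n=(Z_1,\dots,Z_n)$ be i.i.d. from $\mu$. For a loss $\ell(w,z)\in[0,1]$, let $\mathcal R$ and $\widehat{\mathcal R}_n$ be the population and empirical risks. Let $\Theta$ be a uniformly random $D\times d$ matrix with orthonormal columns, independent of $S_n$. Its column span is the *slice*. A possibly randomized algorithm $\mathcal A$ maps $(S_n,\Theta)$ to weights $W$, and
$$\mathrm{gen}(\mu,\mathcal A)=\mathbb E[\mathcal R(W)-\widehat{\mathcal R}_n(W)].$$
We call $\mathcal A$ *sliced* if $W$ always lies in the slice. Building on Xu & Raginsky (2017) and Sefidgaran et al. (2022), Nadjahi et al. (2023) proved the following.

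**Theorem 1.1** (Nadjahi et al., 2023, Theorem B.2)**.** *If $\ell(\cdot,z)$ is $K$-Lipschitz and $\|\Theta^\top W\|\le M$, then for any quantization step $\epsilon$,*
$$|\mathrm{gen}(\mu,\mathcal A)|\le 2K\big(\mathbb E\|W-\Theta\Theta^\top W\|+\epsilon\sqrt d\big)+\sqrt{\frac{d\log(2M/\epsilon)}{2n}}.$$

The architecture enters through $K$. It multiplies the distortion, and it forces a rate of about $\log K$ nats per coefficient. For ReLU networks $K$ is exponential in the depth $L$, so the theorem gives $\tilde O(\sqrt{dL/n})$ for sliced algorithms. Counting sign patterns as in Bartlett et al. (2019) gives the same order. Nadjahi et al. close by proposing to optimize this trade-off, to bound the information analytically, and to use the result in architecture design. We address these three questions.

**Sliced neural networks.** Slicing yields numerically strong PAC-Bayes bounds (Lotfi et al., 2022). It also repairs conditional mutual information bounds on known convex counterexamples (Sefidgaran et al., 2025). Larsen et al. (2022) and Cheng et al. (2026) study how large a slice must be to contain a solution. These works do not determine how much a sliced deep network can overfit.

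**Random deep networks.** At a single random weight vector, a ReLU network has the law of a linear network with independent gates, and its gradient fluctuations depend on $L/m$ (Hanin & Nica, 2020). Uniform estimates are harder. Those of Allen-Zhu et al. (2019) in weight space and Dirksen et al. (2025) in input space assume a width that is a large polynomial in the depth. Hanin & Rolnick (2019) count activation regions by the co-area formula. Chaotic signal propagation was described at infinite width by Poole et al. (2016), and for ReLU networks with anticorrelated weights by Singh & Sreejith (2021).

**Our contributions.** Let $m$ be the width and
$$\Lambda=\min\big\{L,\sqrt{dL/m}\big\}.$$
We show that $\log K$ can be replaced by $1+\Lambda$, up to logarithmic factors, at every depth and width (Theorem 2.1). We then prove that this is optimal in the rate term (Theorem 2.2) and in the distortion term (Theorem 2.3). The lower bounds concern the generalization error itself, so they limit every method of analysis.

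## 2. Generalization Bounds for Sliced ReLU Networks

Throughout, $c,C>0$ are absolute constants whose values may change, and $C_0$ is a sufficiently large absolute constant.

Inputs satisfy $x\in\mathbb R^p$ and $\|x\|\le1$. For $L\ge2$ and $w=(M_1,\dots,M_L,a)$, define
$$h_0=x,\qquad g_l=M_lh_{l-1}\in\mathbb R^m,\qquad h_l=\sqrt{2/m}\;g_l^+,\qquad f(w;x)=\langle a,h_L\rangle,$$
where $g^+$ is the coordinatewise positive part. There are $D=mp+m^2(L-1)+m$ weights. A standard Gaussian $w$ is the usual variance-preserving initialization, and its norm is close to $\sqrt D$.

Since $f$ is positively homogeneous of degree $L+1$ in $w$, rescaling changes no predicted label. We fix the scale by taking the hypothesis space to be the sphere $\|w\|=\sqrt D$. A loss is *$\kappa$-admissible*, for $\kappa\ge1$, if $\ell(w,(x,y))=\phi(f(w;x),y)$ with $\phi$ taking values in $[0,1]$ and $\kappa$-Lipschitz in its first argument. For classification, $1/\kappa$ is the normalized margin.

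**Theorem 2.1.** *Let*
$$B=C\left[\log(\kappa nD)+L\log\Big(1+\sqrt{\tfrac{d\log(nD)}{mL}}\Big)\right].$$
*For every $\mu$, every $\kappa$-admissible loss and every algorithm,*
$$|\mathrm{gen}(\mu,\mathcal A)|\le e^{B}\,\mathbb E\|W-\Theta\Theta^\top W\|+\sqrt{\frac{dB}{n}}.\tag{1}$$

We always have $B\le C[\log(\kappa nD)+\Lambda\log(nD)]$. When $d\le mL$, the last logarithm can be replaced by its square root. The proof builds a quantized model $\hat W$ with $\mathsf I(\hat W;S_n\mid\Theta)\le dB$, so evaluating the rate term takes no training runs.

### 2.1. Optimality of the rate term

Let $\mu_k$ be the law of $(x,y)$ where $x$ is uniform on the basis vectors $e_1,\dots,e_k$ and $y$ is an independent fair sign. The lower bounds use the $\kappa$-admissible ramp loss
$$\ell(w,(x,y))=\tfrac12\big(1-y\,\mathrm{clip}(\kappa f(w;x))\big),$$
where $\mathrm{clip}$ truncates to $[-1,1]$. They assume
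$$m\ge C_0L,\qquad d\ge C_0\log L,\qquad \kappa\ge C_0L,\qquad p\ge C_0\,d(\log L+\Lambda).\tag{H}$$

**Theorem 2.2.** *Under (H), there is $k\le p$ such that, for every $n$, empirical risk minimization over the hypotheses in the slice satisfies*
$$\mathrm{gen}(\mu_k,\mathcal A)\ge c\min\Big\{1,\sqrt{\frac{d(\log L+\Lambda)}{n}}\Big\}.$$

Thus, under (H) and up to factors logarithmic in $\kappa nD$, the worst-case error of sliced algorithms is $\min\{1,\sqrt{d_{\rm eff}/n}\}$, with $d_{\rm eff}$ as follows.

| Slice dimension | $d_{\rm eff}$ |
|---|---|
| $d\le m/L$ | $d$ |
| $m/L\le d\le mL$ | $d^{3/2}\sqrt{L/m}$ |
| $d\ge mL$ | $dL$ |

In the middle regime, widening the network at fixed $d$ and $L$ improves the worst-case error by the factor $m^{-1/4}$.

The information bound is also tight. Take $n=\lceil d(\log L+\Lambda)\rceil$. By Xu & Raginsky (2017), any compressed model retaining half of the generalization gap in Theorem 2.2 has $\mathsf I(\hat W;S_n\mid\Theta)\ge c\,d(\log L+\Lambda)$.

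### 2.2. Optimality of the distortion term

One may hope that weights very close to the slice generalize almost as well as weights in it. The next result shows that the exponential factor in (1) is needed.

**Theorem 2.3.** *Assume (H), $n\le p$ and $\Lambda\ge C_0\log(mn)$. There is an algorithm such that*
$$\|W-\Theta\Theta^\top W\|\le e^{-c\Lambda}\ \text{ always,}\qquad\text{and}\qquad\mathrm{gen}(\mu_n,\mathcal A)\ge c.$$

For example, take $m=\kappa=\lceil C_0L\rceil$, $d=L$ and $n=p=L^3$, with $L$ large. By Theorem 2.1, every algorithm that stays within distance $e^{-C\sqrt{L\log L}}$ of the slice has error $\tilde O(L^{-3/4})$. By Theorem 2.3, some algorithm that stays within distance $e^{-c\sqrt L}$ has constant error.

## 3. Analysis of Rare Random Networks

A slice of dimension $d$ reaches sets of weights whose Gaussian probability is about $e^{-d}$. Biasing each of the $mL$ neurons by an amount $\delta$ costs about $\delta^2mL$ nats, and can amplify perturbations by $e^{c\delta L}$. Setting $\delta^2mL\approx d$, subject to $\delta\lesssim1$, gives $\delta L\approx\Lambda$. The two propositions below make this calculation rigorous.

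The obstacle to an upper bound is that activation patterns may change at exponentially small scales. A net at such a scale has too many points for a union bound. The first proposition shows that an inverse-polynomial scale suffices.

**Proposition 3.1.** *Let $w\sim\mathcal N(0,\mathbf I_D)$, $\|x\|\le1$ and $t\ge1$. With probability at least $1-Ce^{-t}$, the function $f(\cdot\,;x)$ is $K_t$-Lipschitz on the ball of radius $1/(24tD^3)$ around $w$, where*
$$K_t=\sqrt{L+1}\,\Big(1+\sqrt{t/(mL)}\Big)^{CL}.$$

For the lower bounds, write $V=(M_2,\dots,M_L,a)$, and let $F_V(g)$ be the output when the first preactivation is $g_1=g$. For a small absolute constant $\delta_0$, set
$$\beta=\frac1{4\sqrt{2\pi}},\quad\delta=\frac{\delta_0\Lambda}{L},\quad\lambda=\frac{\beta\delta L}{4},\quad\tau=\max\Big\{\delta,\frac1L\Big\},\quad r_*=\frac\tau8e^{-\lambda}.\tag{2}$$
Note that $\lambda$ is a constant multiple of $\Lambda$.

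**Proposition 3.2.** *Assume $m\ge C_0L$. Let $g,g'$ be jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $(1-r_*^2)\mathbf I_m$. There is an absolute constant $c_1>0$ such that, with $\eta=c_1\tau e^{\lambda}$, the set*
$$\Gamma=\Big\{V:\ \mathbb P_{g,g'}\big(F_V(g)\ge\eta,\ F_V(g')\le-\eta\big)\ge c_1\Big\}$$
*has standard Gaussian measure at least $c_1^2L^{-1}e^{-d/200}$.*

Networks in $\Gamma$ are chaotic: a perturbation of relative size $r_*$ reverses their prediction with constant probability. We will show that a typical slice contains $r_*^{-cd}$ such networks which compute well-separated functions.

## 4. Conclusion

For sliced ReLU networks, the single quantity $\Lambda$ controls both the information stored per coefficient and the tolerance for leaving the slice. When $m\gtrsim dL$, parameter counting is valid and inverse-polynomial distortion is harmless, up to logarithmic factors in $B$. Both properties fail once $\Lambda$ dominates those logarithms.

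The upper and lower bounds differ by logarithmic factors, which sit in the exponent for the distortion term. The lower bounds use high-dimensional inputs and random labels, and we do not claim that gradient descent finds the networks they construct. Convolutional and residual architectures, and slices through pretrained weights, are not covered.

## A. Postponed Proofs for the Upper Bound

### A.1. Counting cells near a Gaussian point

The following weighted count combines the area formula with Bézout's theorem, in the spirit of the tube estimates of Lotz (2015).

**Lemma A.1.** *Let $q,\Delta\ge1$ be integers and $\varepsilon=1/(2qD\Delta)$. Let $P\not\equiv0$ be a polynomial on $\mathbb R^D$ of degree at most $\Delta$. Let $R\ge0$ be a homogeneous polynomial of degree at most $2q$ in each variable. Let $\mathsf n(w)$ count the connected components of $\{P\ne0\}$ on which $R\ge1$ and which meet the ball of radius $\varepsilon/2$ around $w$. For $w\sim\mathcal N(0,\mathbf I_D)$,*
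$$\mathbb E\,\mathsf n(w)\le C\,\mathbb ER(w).$$

*Proof.* For $\alpha>0$, define $\Psi=\alpha\nabla P/P$ and $E_\alpha=\{P\ne0,\ R\ge1,\ \|\Psi\|\le\varepsilon\}$.

Fix a component counted by $\mathsf n(w)$. Maximize $\alpha\log|P(v)|-\|v-w\|^2/2$ over its points with $\|v-w\|\le\varepsilon$. The objective tends to $-\infty$ at the boundary of the component. For small $\alpha$, it is larger at a fixed point with $\|v-w\|\le\varepsilon/2$ than anywhere on $\|v-w\|=\varepsilon$. So there is an interior maximizer, and it satisfies $v-\Psi(v)=w$ and $v\in E_\alpha$.

Let $\varphi$ be the standard Gaussian density. Fatou's lemma and the area formula give
$$\mathbb E\,\mathsf n(w)\le\liminf_{\alpha\to0}\int_{E_\alpha}\varphi(v-\Psi(v))\,|\det(\mathbf I-\partial\Psi(v))|\,dv.\tag{3}$$

Let $\varphi_*$ be the density of $\mathcal N(0,(1-\varepsilon)^{-1}\mathbf I_D)$. On $E_\alpha$,
$$\varphi(v-\Psi(v))\le\varphi(v)e^{\varepsilon(1+\|v\|^2)/2}\le C\varphi_*(v)\le CR(v)\varphi_*(v).$$

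Expanding in principal minors gives $|\det(\mathbf I-\partial\Psi)|\le\sum_{I\subseteq[D]}|\det\partial_I\Psi_I|$. Fix $I$ and the coordinates outside $I$. A point where $\Psi_I=b$ and $\det\partial_I\Psi_I\ne0$ is a nondegenerate solution of the system $\alpha\partial_iP=b_iP$, $i\in I$. By Bézout's theorem there are at most $\Delta^{|I|}$ such points. On $E_\alpha$ we have $\Psi_I\in[-\varepsilon,\varepsilon]^I$, so the area formula yields
$$\int\mathbf 1_{E_\alpha}|\det\partial_I\Psi_I|\,dv_I\le(2\varepsilon\Delta)^{|I|}.$$
Therefore (3) is at most
$$C\sum_I(2\varepsilon\Delta)^{|I|}\int\sup_{v_I}\,(R\varphi_*)\,dv_{I^c}.$$

In one variable, the orthonormal Hermite polynomials satisfy $\mathrm H_j^2\varphi\le1$ (Cramér's inequality). A nonnegative univariate polynomial $R_1$ of degree at most $2q$ is a sum of squares of polynomials of degree at most $q$. By Cauchy–Schwarz, $\sup R_1\varphi\le(q+1)\int R_1\varphi$. By scaling, the same holds for Gaussian densities of variance at least one. Applying this to each coordinate in $I$ gives
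$$\mathbb E\,\mathsf n(w)\le C\big(1+2\varepsilon\Delta(q+1)\big)^D\int R\varphi_*\le Ce^2(1-\varepsilon)^{-qD}\,\mathbb ER(w).$$
The last step uses homogeneity and $\deg R\le2qD$. Finally, $(1-\varepsilon)^{-qD}\le C$. ∎

### A.2. Proof of Proposition 3.1

Assume $x\ne0$ and let $N=mL$. For gates $\sigma\in\{0,1\}^N$, define $g_l^\sigma$, $h_l^\sigma$ and $f^\sigma$ by replacing $g_l^+$ with $\mathrm{diag}(\sigma_l)g_l^\sigma$. These are polynomials in $w$, affine in each variable.

Call $\sigma$ *live* if every layer has an open gate. If $\sigma$ is live, no coordinate of $g^\sigma=(g_l^\sigma)_l$ vanishes identically. Otherwise $f^\sigma\equiv0$.

Fix an integer $q\ge1$ and $K>0$. Let $\mathcal B$ be the ball of radius $1/(12qDmL^2)$ around $w$. For live $\sigma$ and $s\in\{\pm1\}^N$, define the event
$$\mathcal E(\sigma,s)=\{\exists v\in\mathcal B:\ \mathrm{sign}\,g^\sigma(v)=s,\ \|\nabla f^\sigma(v)\|>K\}.$$
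Near almost every $v$, the function $f(\cdot\,;x)$ either vanishes or equals $f^\sigma$ for a live $\sigma$ with $\mathrm{sign}\,g^\sigma(v)=2\sigma-1$. It is also locally Lipschitz. Hence it is $K$-Lipschitz on $\mathcal B$ unless some $\mathcal E(\sigma,2\sigma-1)$ occurs.

**Sign symmetry.** Negate all incoming and outgoing weights of one neuron. This isometry preserves the law of $w$ and the polynomial $f^\sigma$, hence also $\|\nabla f^\sigma\|$. It negates exactly one coordinate of $g^\sigma$. Therefore $\mathbb P(\mathcal E(\sigma,s))$ does not depend on $s$, and
$$\mathbb P(\mathcal E(\sigma,2\sigma-1))=2^{-N}\,\mathbb E\,\#\{s:\mathcal E(\sigma,s)\text{ occurs}\}.$$

Apply Lemma A.1 with
$$P=(\|\nabla f^\sigma\|^2-K^2)\prod_{j=1}^Ng_j^\sigma,\qquad R=(\|\nabla f^\sigma\|/K)^{2q},\qquad\Delta=3mL^2,$$
where $j$ runs over all neurons. Distinct sign vectors belong to distinct components of $\{P\neq0\}$. Summing over $\sigma$ gives
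$$\mathbb P\big(f(\cdot\,;x)\text{ is not $K$-Lipschitz on }\mathcal B\big)\le CK^{-2q}\,\mathbb E\|\nabla f^\sigma(w)\|^{2q},\tag{4}$$
where $\sigma$ is now uniform and independent of $w$.

**Moments.** Let $\chi=\frac2m\sum_{j=1}^m\sigma_j\gamma_j^2$, with independent fair bits $\sigma_j$ and standard Gaussians $\gamma_j$. We have
$$\|\nabla f^\sigma\|^2=\|h_L^\sigma\|^2+\sum_{l=1}^L\|h_{l-1}^\sigma\|^2\,\|\partial f^\sigma/\partial g_l^\sigma\|^2.$$
By rotation invariance, each forward or backward step multiplies the squared norm by an independent copy of $\chi$. The two factors in each summand use disjoint weights and gates. So each of the $L+1$ terms is distributed as $\|x\|^2$ times a product of $L$ independent copies of $\chi$.

We claim that $\mathbb E\chi^q\le(1+C(q-1)/m)^q$. For $q=1$ this holds because $\mathbb E\chi=1$. For $2\le q\le m/8$,
$$\mathbb E\chi^q\le\mathbb Ee^{q(\chi-1)}=e^{-q}\Big(\tfrac12+\tfrac12(1-4q/m)^{-1/2}\Big)^m\le e^{Cq^2/m},$$
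which suffices. For $q>m/8$, chi-square moments give $\mathbb E\chi^q\le(2+4q/m)^q\le(20q/m)^q$, which also suffices.

By Minkowski's inequality, (4) is at most $Ce^{-t}$ when
$$K^2=(L+1)\big(1+C(q-1)/m\big)^Le^{t/q}.$$
Choose $q=\lceil\max\{\sqrt{tm/L},\,t/L\}\rceil$. With $b=t/(mL)$, we have $(q-1)/m\le\max\{\sqrt b,b\}$ and $t/q\le L\min\{\sqrt b,1\}$. Hence $K\le K_t$. Since $q\le2tm$ and $mL\le D$, the radius of $\mathcal B$ is at least $1/(24tD^3)$. ∎

### A.3. Proof of Theorem 2.1

Let $t=C_1d\log(nD)$ for a large constant $C_1$, and let $\varepsilon=1/(24tD^3)$.

The norm of a standard Gaussian vector is independent of its direction, and lies in $[\sqrt D,2\sqrt D]$ with probability at least $c$. By homogeneity, Proposition 3.1 therefore also holds around a uniform point of the sphere of radius $\sqrt D$, with ball radius $\varepsilon/2$ and failure probability $Ce^{-t}$.

Take a fixed $\varepsilon/4$-net of the sphere of radius $\sqrt D$ in $\mathbb R^d$, with at most $(CtD^4)^d$ points. The image under $\Theta$ of each net point is uniform on the sphere in $\mathbb R^D$. Fix $z=(x,y)$ and take a union bound. With probability at least $1-1/n$, the function $f(\cdot\,;x)$ is $K_t$-Lipschitz on the ball of radius $\varepsilon/4$ around every hypothesis $\hat w$ in the slice.

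On that event, for all such $\hat w$ and all hypotheses $w$,
$$|\ell(w,z)-\ell(\hat w,z)|\le K\|w-\hat w\|,\qquad K=\max\{\kappa K_t,\,4/\varepsilon\}.\tag{5}$$
For $\|w-\hat w\|>\varepsilon/4$, this follows from $\ell\in[0,1]$.

Now take a fixed $1/(Kn)$-net of the same sphere in $\mathbb R^d$, with at most $(1+2Kn\sqrt D)^d$ points. Let $\hat W$ be the point of its image under $\Theta$ that is closest to $W$. Then
$$\|W-\hat W\|\le2\|W-\Theta\Theta^\top W\|+\frac1{Kn},\qquad\mathsf I(\hat W;S_n\mid\Theta)\le d\log(1+2Kn\sqrt D).$$

Each training point, like a test point, is independent of $\Theta$. So (5) fails for it with probability at most $1/n$. For losses in $[0,1]$, Xu & Raginsky (2017) bound the absolute generalization error by $\sqrt{\mathsf I/(2n)}$, where $\mathsf I$ is the mutual information between the output and the sample. Apply this to $\hat W$ given $\Theta$, and compare $W$ with $\hat W$ using (5):
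$$|\mathrm{gen}(\mu,\mathcal A)|\le4K\,\mathbb E\|W-\Theta\Theta^\top W\|+\frac4n+\sqrt{\frac{d\log(1+2Kn\sqrt D)}{2n}}.$$
Taking the constant in $B$ large enough gives (1). ∎

## B. Postponed Proofs for the Lower Bounds

### B.1. One tilted layer

Let $\psi(s)=se^{-3s^2/2}$. It is odd, 1-Lipschitz and bounded by 1. For a standard Gaussian $\gamma$, direct integration gives
$$2\,\mathbb E[\psi(\gamma)\mathbf 1_{\gamma>0}]=2\beta,\qquad2\,\mathbb E[\psi(\gamma)\gamma^2\mathbf 1_{\gamma>0}]=\beta.\tag{6}$$
For a unit vector $\bar v$, let $\nu_{\bar v}$ have density $\omega\mapsto1+\delta\psi(\langle\omega,\bar v\rangle)$ with respect to the standard Gaussian law. By (6), this tilt enlarges differences between activations faster than the activations themselves.

In B.1 and B.2, the constants $c,C$ do not depend on $\delta_0$, provided it is small enough.

**Lemma B.1.** *Let $0\le\delta\le\delta_0$. Let $v,v',\bar v$ be unit vectors with $\langle v,v'\rangle\ge0$, $r=\|v-v'\|>0$ and $\rho=\|v-\bar v\|$. Let $M$ have $m$ i.i.d. rows of law $\nu_{\bar v}$, and set*
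$$Y=\sqrt{2/m}\,(Mv)^+,\qquad Y'=\sqrt{2/m}\,(Mv')^+.$$
*There are centered variables $\xi,\xi'$ and a variable $X\ge0$, all with second moments at most $C/m$, with the following property. On $\{X\le1/100\}$, the vectors $Y,Y'$ are nonzero, and the distance $r_{\rm new}$ between $Y/\|Y\|$ and $Y'/\|Y'\|$ satisfies*
$$\log(r_{\rm new}/r)\le C\delta-cr+\xi+CX^2,\tag{7}$$
$$\log(r_{\rm new}/r)\ge\beta\delta/3-C\delta\rho-Cr+\xi-CX^2.\tag{8}$$
*On the same event,*
$$\log\|Y\|\ge\beta\delta/3-C\delta\rho+\xi'-CX^2.\tag{9}$$

*Proof.* Define
$$A=\|Y-Y'\|^2/r^2,\qquad H=\|Y\|^2,\qquad H'=\|Y'\|^2,\qquad J=(H-H')/r.$$
Each is an average of $m$ i.i.d. variables with second moment at most $C$, because the positive part is 1-Lipschitz and the tilt density is at most 2. Denote their means by bars. Let $X$ be the Euclidean norm of their four deviations from these means, so that $\mathbb EX^2\le C/m$.

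**Means without tilt.** Let $\theta\in(0,\pi/2]$ be the angle between $v$ and $v'$, so $r\le\theta\le\pi r/2$. When $\delta=0$, we have $\bar H=\bar H'=1$ and $\bar J=0$. The arc-cosine formula (Cho & Saul, 2009) shows that $A$ has mean
$$A_0=1-\frac{\sin\theta-\theta\cos\theta}{\pi(1-\cos\theta)}=1-\frac{\int_0^\theta s\sin s\,ds}{\pi\int_0^\theta\sin s\,ds}\in\Big[1-\frac\theta\pi,\,1-\frac\theta{2\pi}\Big].$$

**Effect of the tilt.** The tilt adds to each mean $\delta$ times the Gaussian expectation of its summand multiplied by $\psi(\langle\omega,\bar v\rangle)$. In particular, $\bar J=O(\delta)$. For $H$ and $H'$, replace $\bar v$ inside $\psi$ by $v$ and $v'$ respectively. Since $\psi$ is 1-Lipschitz, (6) gives
$$\bar H=1+\delta(\beta+O(\rho)),\qquad\bar H'=1+\delta(\beta+O(\rho+r)).$$

For $A$, let $v_\pm$ be the orthogonal unit vectors along $v\pm v'$. Replacing $\bar v$ by $v_+$ inside $\psi$ costs $O(\rho+r)$. The summand of $A$ is at most $2\langle\omega,v_-\rangle^2$. It equals $2\langle\omega,v_-\rangle^2\mathbf 1_{\langle\omega,v_+\rangle>0}$ unless $\langle\omega,v\rangle$ and $\langle\omega,v'\rangle$ have opposite signs. That event is a planar double wedge of angle $\theta$, and contributes $O(r)$. So (6) gives
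$$\bar A=A_0+\delta(2\beta+O(\rho+r)).$$

**Expansion.** We have the exact identity
$$\frac{r_{\rm new}^2}{r^2}=\frac{A-J^2/(\sqrt H+\sqrt{H'})^2}{\sqrt{HH'}}.$$
On $\{X\le1/100\}$, the numerator, $H$ and $H'$ are bounded away from zero, since $A_0\ge1/2$. Taylor expansion gives
$$\log(r_{\rm new}/r)=\tfrac12\log\bar A-\tfrac14\log(\bar H\bar H')+\xi+O(X^2+\delta^2),$$
where
$$\xi=\frac{A-\bar A}{2\bar A}-\frac{H-\bar H}{4\bar H}-\frac{H'-\bar H'}{4\bar H'}.$$
The deterministic part is at most $C\delta-r/(4\pi)$ and at least $\beta\delta/2-C(r+\delta\rho+\delta^2)$. For small $\delta_0$, this proves (7) and (8). Expanding $\frac12\log H$ proves (9), with $\xi'=(H-\bar H)/(2\bar H)$. ∎

### B.2. Proof of Proposition 3.2

**A tilted law for $V$.** Start from $\bar v_1=(1,\dots,1)/\sqrt m$. For $l=2,\dots,L$, draw the rows of $M_l$ i.i.d. from $\nu_{\bar v_{l-1}}$. Let $\bar v_l$ be the normalization of $(M_l\bar v_{l-1})^+$, or $\bar v_1$ if that vector vanishes. Finally, draw $a\sim\mathcal N(0,\Pi^2)$, where $\Pi=\mathbf I-(1-\tau)\bar v_L\bar v_L^\top$.

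Call this law $Q$, and let $Q_0$ be the standard Gaussian law. Integrating from the last layer backwards,
$$\mathbb E_{Q_0}\Big[\Big(\frac{dQ}{dQ_0}\Big)^2\Big]\le\frac{(1+\delta^2)^{mL}}{\tau\sqrt{2-\tau^2}}\le Le^{\delta_0^2d}\le Le^{d/200}.\tag{10}$$

Draw $V\sim Q$ independently of $(g,g')$. Let $h_l,h_l'$ be the two sequences of activations, and $v_l,v_l'$ their normalizations. Put $\rho_l=\|v_l-\bar v_l\|$ and $r_l=\|v_l-v_l'\|$. All these vectors have nonnegative entries, and $v_1,v_1'\ne\bar v_1$ almost surely.

**Fluctuations.** The pair $(g,g')$ is the image, under a Gaussian matrix, of two unit vectors at distance $\sqrt2\,r_*$. So Lemma B.1 with $\delta=0$ applies to the first layer, in both orders. At each later layer, apply it conditionally on the past to the pairs $(v_l,\bar v_l)$, $(v_l',\bar v_l)$ and $(v_l,v_l')$.

Set all variables $\xi,\xi',X$ to zero after the first layer at which some $X$ exceeds $1/100$. The sum of all the $X^2$ has mean at most $CL/m$. Each sequence of variables $\xi$ or $\xi'$ consists of martingale differences with total variance at most $CL/m$.

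By Markov's inequality and Kolmogorov's maximal inequality, with probability at least $1-CL/m\ge1/2$, we have $\sum X^2\le10^{-4}$ and all martingale partial sums lie in $[-1,1]$. We work on this event. No stopping occurs on it, and the accumulated random terms in (7)–(9) are bounded by a constant. In particular, $r_1\ge cr_*$ and $\|h_1\|,\|h_1'\|\ge c$.

**Both trajectories approach $\bar v_l$.** Absorb the accumulated random terms of (7) into $\rho_l$. This gives a sequence $\tilde\rho_l$, within constant factors of $\rho_l$, with $\tilde\rho_{l+1}\le\tilde\rho_le^{C\delta-c\tilde\rho_l}$. Hence
$$1/\tilde\rho_{l+1}\ge e^{-C\delta}(1/\tilde\rho_l+c).$$
Iterating from $1/\tilde\rho_1\ge c$ gives $1/\tilde\rho_l\ge c\min\{l,1/\delta\}$. Therefore
$$\rho_l\le C(\delta+1/l),\tag{11}$$
and the same bound holds for $\|v_l'-\bar v_l\|$.

**They separate from each other.** Let $b_l=\beta\delta/3-C\delta\rho_l$ be the drift in (8) and (9). For a nonempty interval $I$ of layers, (11) gives
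$$\sum_{l\in I}b_l\ge\frac{\beta\delta|I|}3-C\delta^2|I|-C\delta(1+\log|I|)\ge\frac{\beta\delta|I|}4-C,\tag{12}$$
when $\delta_0$ is small. By (9), $\|h_L\|\ge ce^\lambda$. Likewise $\|h_L'\|\ge ce^\lambda$.

Absorbing the random terms of (8) gives a bounded sequence $\tilde r_l$, within constant factors of $r_l$, with
$$1/\tilde r_{l+1}\le e^{-b_l+C\tilde r_l}/\tilde r_l\le e^{-b_l}(1/\tilde r_l+C).$$
Iterating and using (12),
$$\frac1{r_L}\le\frac{Ce^{-\lambda}}{r_*}+C\sum_{j=1}^Le^{-\beta\delta j/4}\le\frac C\tau.$$

**The output layer.** Given the hidden layers and $(g,g')$, the vector $\tau^{-1}(\langle a,v_L\rangle,\langle a,v_L'\rangle)$ is centered Gaussian. Its variances are at most $C$, because $\|\Pi v_L\|\le\tau+\rho_L\le C\tau$, and similarly for $v_L'$.

The map $\Pi$ multiplies two-dimensional areas by at least $\tau$. The parallelogram spanned by $v_L,v_L'$ has area at least $r_L/\sqrt2$. So the covariance determinant is at least $r_L^2/(2\tau^2)\ge c$. The vector therefore lies in $[1,\infty)\times(-\infty,-1]$ with probability at least $c$.

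For small enough $c_1$, we conclude that $F_V(g)\ge\eta$ and $F_V(g')\le-\eta$ hold together with probability at least $2c_1$. Hence $Q(\Gamma)\ge c_1$. By Cauchy–Schwarz and (10), $Q_0(\Gamma)\ge c_1^2L^{-1}e^{-d/200}$. ∎

### B.3. Slices meet large sets

We use the following result of Neeman (2014, Theorem 1.4). Suppose standard Gaussian vectors $X_1,\dots,X_j$ are jointly Gaussian with covariance $\Sigma\otimes\mathbf I$, where $\Sigma$ is positive semidefinite with nonnegative entries. Then, among sets $A_i$ of given Gaussian measures, $\mathbb P(X_i\in A_i\text{ for all }i)$ is maximized by parallel half-spaces.

**Lemma B.2.** *Let $d\ge2$, let $G$ be a standard Gaussian matrix with $d$ columns, and let $\Gamma$ have Gaussian measure at least $e^{-d/100}$. With probability at least $1-2e^{-d/200}$, the set $\{u\in\mathbb S^{d-1}:Gu\in\Gamma\}$ has uniform measure at least $2^{-d}$.*

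*Proof.* Let $j=\lfloor d/2\rfloor$ and $T=d^{-1/2}(\{\pm1\}^j\times\{1\}^{d-j})$. Inner products in $T$ are nonnegative. Apply Neeman's inequality to the complement of $\Gamma$. For a standard Gaussian $\gamma\in\mathbb R^d$, it gives
$$\mathbb P(GT\cap\Gamma=\emptyset)\le\mathbb P\Big(\max_{u\in T}\langle\gamma,u\rangle\le\sqrt{d/50}\Big)\le e^{-d/200}.$$
The last step is Gaussian concentration, since the maximum is 1-Lipschitz and has mean $j\sqrt{2/(\pi d)}\ge0.26\sqrt d$.

Let $O$ be an independent uniform rotation of $\mathbb R^d$, so that $GO$ has the law of $G$. By Markov's inequality, with probability at least $1-2e^{-d/200}$ over $G$, the set $GOT$ meets $\Gamma$ for at least half of all $O$. A union bound over $T$ then shows that the measure in the statement is at least $1/(2|T|)\ge2^{-d}$. ∎

### B.4. Proof of Theorem 2.2

Write $\Theta=G(G^\top G)^{-1/2}$ with $G$ a standard Gaussian $D\times d$ matrix. Split $G$ into independent blocks: $G_V$ for the weights in $V$, and $G_i\in\mathbb R^{m\times d}$ for the $i$-th column of $M_1$. Then
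$$f(Gu;e_i)=F_{G_Vu}(G_iu).$$
By (H) and Proposition 3.2, $\Gamma$ has Gaussian measure at least $e^{-d/100}$. Define two events.

- $\Omega_1$: the set $\mathcal U=\{u\in\mathbb S^{d-1}:G_Vu\in\Gamma\}$ has measure at least $2^{-d}$. By Lemma B.2, $\mathbb P(\Omega_1)\ge1-2e^{-d/200}$.
- $\Omega_2$: all singular values of $G$ are within $2\sqrt d$ of $\sqrt D$. The standard Gaussian matrix bound gives $\mathbb P(\Omega_2)\ge1-2e^{-d/2}$.

**Normalization.** Since $D\ge\max\{m^2(L-1),md\}$, we have $(L+1)\sqrt{d/D}\le3\Lambda/\sqrt m$. If $0<\|w\|\le\sqrt D+3\sqrt d$, rescaling $w$ to norm $\sqrt D$ therefore multiplies $f$ by at least $e^{-9\Lambda/\sqrt m}\ge e^{-\lambda}$. Also $\kappa c_1\tau\ge1$ by (H). For such $w$,
$$\pm f(w;x)\ge\eta\quad\Longrightarrow\quad\mathrm{clip}\big(\kappa f(\sqrt D\,w/\|w\|;x)\big)=\pm1.\tag{13}$$

**Many separated coefficients.** Condition on $G_V$ in $\Omega_1$. For a fixed unit $u$ and uniform $u'$, the variable $1-\langle u,u'\rangle^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$, so the variable is below $r_*^2$ with probability at most $r_*^{d-1}$.

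A maximal set $U\subseteq\mathcal U$ with $\langle u,u'\rangle^2\le1-r_*^2$ for distinct points thus has
$$|U|\ge2^{-d}r_*^{-(d-1)}\ge(e^\lambda/\tau)^{d-1}.$$
Since $\log(1/\tau)\ge\max\{0,\log L-\delta L\}$, we have $\lambda+\log(1/\tau)\ge\frac\beta8(\log L+\delta L)$. After discarding points, we may take
$$|U|=\big\lceil e^{c\,d(\log L+\Lambda)}\big\rceil,\qquad k=\big\lceil32c_1^{-1}\log|U|\big\rceil.$$
By (H), $k\le p$.

**They compute separated functions.** Fix distinct $u,u'\in U$. Say that $i$ *separates* them if either

- $f(Gu;e_i)\ge\eta$ and $f(Gu';e_i)\le0$, or
- $f(Gu;e_i)\le-\eta$ and $f(Gu';e_i)>0$.

Given $G_V$, these events are independent over $i$.

Because $|\langle u,u'\rangle|\le\sqrt{1-r_*^2}$, we can realize the pair $(G_iu,G_iu')$ as the ends of a Gaussian Markov chain $G_iu\to g^\circ\to G_iu'$, where $g^\circ$ is standard and has correlation $\sqrt{1-r_*^2}$ with $G_iu$. Put
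$$\pi_\pm=\mathbb P\big(\pm F_{G_Vu}(G_iu)\ge\eta\mid g^\circ\big).$$
Given $g^\circ$ and $G_iu'$, separation has probability at least $\min\{\pi_+,\pi_-\}\ge\pi_+\pi_-$. Two conditionally independent copies of $G_iu$ given $g^\circ$ have correlation $1-r_*^2$. Since $G_Vu\in\Gamma$, it follows that $\mathbb E[\pi_+\pi_-]\ge c_1$.

By Chernoff's bound, every pair is separated by at least $c_1k/2$ of the first $k$ indices, except with probability $|U|^2e^{-c_1k/8}\le1/4$. This event, $\Omega_1$ and $\Omega_2$ hold together with probability at least $1/2$. By (13), the vectors
$$t_u=\Big(\mathrm{clip}\big(\kappa f(\sqrt D\,Gu/\|Gu\|;e_i)\big)\Big)_{i\le k},\qquad u\in U,$$
then have pairwise squared distances at least $c_1k/2$.

**From separation to overfitting.** Sudakov minoration for Bernoulli processes (Talagrand, 2014, Chapter 5) states the following. If $T\subseteq[-1,1]^k$ has pairwise distances at least $b$, and the $\epsilon_i$ are independent fair signs, then
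$$\mathbb E\max_{t\in T}\sum_i\epsilon_it_i\ge c\min\{b\sqrt{\log|T|},\,b^2\}.$$
For $T=\{t_u:u\in U\}$, the right side is at least $ck$.

Under $\mu_k$, every hypothesis has population risk $1/2$. Let $\zeta_i$ be the sum of the training labels at $e_i$. For any algorithm,
$$\mathrm{gen}(\mu_k,\mathcal A)=\frac1{2n}\,\mathbb E\sum_{i\le k}\zeta_i\,\mathrm{clip}(\kappa f(W;e_i)).\tag{14}$$
The vector $\zeta$ has the law of $(\epsilon_i|\zeta_i|)_i$, with signs independent of the magnitudes. Moreover, $\mathbb E\zeta_i^2=n/k$ and $\mathbb E\zeta_i^4\le n/k+3(n/k)^2$. Hölder's inequality gives
$$\mathbb E|\zeta_i|\ge c\min\{n/k,\sqrt{n/k}\}.\tag{15}$$

Empirical risk minimization maximizes the sum in (14) over the slice. For every $G$, this maximum has nonnegative expectation. On the good event above, Jensen's inequality over the magnitudes bounds its expectation below by $ck\,\mathbb E|\zeta_1|$. Hence $\mathrm{gen}(\mu_k,\mathcal A)\ge c\min\{1,\sqrt{k/n}\}$, and $k\ge c\,d(\log L+\Lambda)$. ∎

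### B.5. Proof of Theorem 2.3

Keep the notation of B.4. Since $G^\top G$ is independent of $\Theta$, the algorithm can generate $G$ from $\Theta$ and internal randomness. Outside $\Omega_1\cap\Omega_2$, it returns a hypothesis in the slice that ignores the data. This contributes zero to (14).

On $\Omega_1$, draw $u$ uniformly from $\mathcal U$ and set $V=G_Vu$. For $i\le n$, let $g^{(i)}=G_iu$. Given $G_V$ and $u$, these are independent standard Gaussian vectors. Using fresh noise, draw a copy $\tilde g^{(i)}$ of each with correlation $1-r_*^2$. Call $i$ *good* if
$$F_V(g^{(i)})\ge\eta,\qquad F_V(\tilde g^{(i)})\le-\eta,\qquad\|g^{(i)}-\tilde g^{(i)}\|^2\le4r_*^2m/c_1.$$
The squared distance has mean $2r_*^2m$. By Markov's inequality and $V\in\Gamma$, each $i$ is good with conditional probability at least $c_1/2$. So the probability that $i$ is good and $\Omega_1\cap\Omega_2$ holds is at least
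$$\tfrac{c_1}2\,\mathbb P(\Omega_1)-\mathbb P(\Omega_2^c)\ge c.$$

On $\Omega_1\cap\Omega_2$, start from the weights $Gu$. For each good $i$ with $\zeta_i<0$, replace the $i$-th column of $M_1$ by $\tilde g^{(i)}$. Call the result $\tilde w$, and return $W=\sqrt D\,\tilde w/\|\tilde w\|$. Since $\Lambda\ge C_0\log(mn)$,
$$\|\tilde w-Gu\|\le2r_*\sqrt{mn/c_1}\le\tfrac12e^{-c\Lambda}.$$
On $\Omega_2$, and since $D\ge md$, this gives $\sqrt D/2\le\|\tilde w\|\le\sqrt D+3\sqrt d$. Hence $\|W-\Theta\Theta^\top W\|\le e^{-c\Lambda}$.

By (13), each good $i$ contributes $|\zeta_i|$ to the sum in (14), taken with $k=n$. The output $W$ does not depend on the labels at the other inputs, so those indices contribute zero in expectation. The good set is independent of the sample, and $\mathbb E|\zeta_i|\ge c$ by (15). Therefore $\mathrm{gen}(\mu_n,\mathcal A)\ge c$. ∎
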